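# Almost sure mode locking of stochastic three-block splitting for quantized neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic three-block alternating minimization (STAM) algorithm of Bian, Liu and Zhang trains a quantized network by combining a stochastic gradient step with a Douglas–Rachford step. Its theory requires the product $\gamma\lambda$ of the step size and the coupling parameter to be less than $1$, whereas the reported experiments use values up to $60$. We determine what the algorithm does for every $\gamma\lambda>1$ on any fixed uniform grid. For every smooth, possibly non-convex loss that is bounded below, with decaying learning rates and non-degenerate noise, the quantized weights almost surely become exactly periodic after finitely many iterations. The average of the final cycle is a rational stationary point of an explicit effective model. No genericity or Łojasiewicz condition is needed. Under expected smoothness alone, the algorithm reaches an $\epsilon$-stationary point of this model with $\mathcal O(\epsilon^{-4})$ stochastic gradients, and the leading term does not depend on $\gamma$ or on the dimension.

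## 1 Introduction

### 1.1 Background

Low-bit networks are usually trained by maintaining floating-point weights together with a quantized copy. BinaryConnect (Courbariaux et al., 2015), BinaryRelax (Yin et al., 2018) and ADMM-based methods (Leng et al., 2018; Huang et al., 2021) all have this form.

The quantized copy often keeps changing until the end of training. Nagel et al. (2022) studied these oscillations, and Wenshøj et al. (2025) interpreted them as a form of regularization. For straight-through training with planted weights and Gaussian data, Long et al. (2023) and Jeong et al. (2025) proved that the optimum is visited infinitely often. Eamaz (2027) studied what rest and persistent motion of the weights imply about the loss. These results do not describe the eventual motion for a general non-convex loss. We give such a description for a splitting method.

### 1.2 Problem formulation and motivation

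Let $Q=\{0,1,\dots,M\}^n$ with $M\ge1$. Up to an affine change of variables, this covers binary, ternary and uniform multi-bit weights with a fixed scale. Bian, Liu and Zhang (2022) proposed the model

$$\min_{x,y}\ \Phi(x,y):=\mathcal I_Q(x)+G(y)+\frac\lambda2\|x-y\|^2,\tag{1}$$

where $G$ is the training loss and $\mathcal I_Q$ is the indicator function of $Q$. Their aim was to avoid poor local minima.

Stationarity in (1) cannot express this aim, since $\partial\mathcal I_Q(x)=\mathbb R^n$ at every $x\in Q$. It is the Douglas–Rachford step size $\gamma$ that selects among grid points. A fixed point of the noiseless algorithm satisfies $x\in\operatorname{Proj}_Q(x-\gamma\nabla G(y))$, and this condition becomes stronger as $\gamma$ grows.

The convergence theorem of Bian et al., applied to (1), requires $\gamma\lambda<1/\sqrt5$. Their CIFAR-10 runs, which also refit a scale in each layer, use $1.2\le\gamma\lambda\le60$. We therefore ask what the method optimizes when $\gamma\lambda>1$, and how its oscillations end.

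### 1.3 The algorithm and related work

Throughout, we set
$$a=\gamma\lambda>1,\qquad \kappa=\frac a{a+1},\qquad c=\frac{a-1}{a+1}.$$
The learning rates $\eta_t>0$ are deterministic and non-increasing. They correspond to $1/\beta$ in Bian et al.

**Algorithm 1 (STAM for model (1)).** Choose $y^0\in[0,M]^n$, $x^0=y^0$ and $z^0=u^0\in\operatorname{Proj}_Q(y^0)$. For $t\ge0$, compute
$$\begin{aligned}
y^{t+1}&=y^t-\eta_t\big(\tilde\nabla G(y^t)+\lambda(y^t-x^t)\big),\\
x^{t+1}&=\kappa y^{t+1}+(1-\kappa)z^t,\\
u^{t+1}&\in\operatorname{Proj}_Q(2x^{t+1}-z^t),\\
z^{t+1}&=z^t+u^{t+1}-x^{t+1}.
\end{aligned}$$

Non-convex Douglas–Rachford splitting is usually analyzed through a merit function (Li and Pong, 2016). For a convex $\lambda$-smooth term this works when $\gamma\lambda<1$, and Themelis and Patrinos (2020) showed that the range is tight. Cycling has been characterized in special deterministic problems, including a hyperplane and a doubleton (Bauschke et al., 2019) and quantized consensus (Zhu and Chen, 2016).

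For frozen $y$, each coordinate of the last three updates turns out to be a leaky sigma-delta modulator. Its mean output is a devil's staircase as a function of a constant input. This is classical (Nagumo and Sato, 1972; Feely and Chua, 1991). Laurent and Nogueira (2018) give the explicit formulas, due to Ding–Hemmer and Bugeaud, and prove that the inputs with irrational mean have Hausdorff dimension zero.

That theory does not settle our question. Here the input is random, is driven by the output, and is coupled to all other coordinates through $G$. It could also converge to a point of the exceptional set, however small that set is. Besides the classical comparison with rigid rotations, our proofs adapt the envelope technique of Davis and Drusvyatskiy (2019) and Pemantle's (1990) idea of escape through noise.

### 1.4 Contributions

- **Model.** We identify the objective that governs Algorithm 1 for every $\gamma\lambda>1$. It replaces $\mathcal I_Q$ by an explicit penalty with a kink at every rational number.
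- **Mode locking.** Our main result, Theorem 5, shows that the quantized iterates almost surely enter an exactly periodic orbit. It gives the form of the orbit and the stationarity condition satisfied by its average.
- **Convergence rate.** Theorem 6 recovers the leading complexity term of ordinary SGD, although the effective gradient is not Hölder continuous of any order.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Gradient Estimator and Convergence

### 2.1 Gradient estimator

Write $\xi^t=\tilde\nabla G(y^t)-\nabla G(y^t)$, and let $\mathbb E_t$ denote expectation given the history before $\xi^t$ is drawn.

**Assumption 1.** The function $G$ has a finite infimum $G^{\inf}$ and an $L$-Lipschitz gradient. Moreover $\mathbb E_t\xi^t=0$, and for some $A,\sigma\ge0$,
$$\mathbb E_t\|\xi^t\|^2\le2A\big(G(y^t)-G^{\inf}\big)+\sigma^2.$$

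Since $\|\nabla G\|^2\le2L(G-G^{\inf})$, this is the expected smoothness condition of Khaled and Richtárik (2023), up to a change of constants. The next assumption is used only in Theorem 5.

**Assumption 2.** There are continuous positive functions $\sigma_0,\sigma_1$ on $\mathbb R^n$ such that $\|\xi^t\|\le\sigma_1(y^t)$ and $\mathbb E_t(\xi_i^t)^2\ge\sigma_0(y^t)^2$ for all $i,t$.

For minibatch sampling from a smooth finite sum, the upper bound is automatic. The lower bound can be enforced by adding arbitrarily small independent random signs.

### 2.2 The effective model

Define
$$p_1=1-c,\qquad p_k=c(1-\kappa)\kappa^{k-2}\quad(k\ge2).$$
Then $\sum p_k=1$ and $\sum kp_k=a$. With $\{\cdot\}$ denoting the fractional part, put
$$F_\gamma(x)=\frac1{2\gamma}\sum_{i=1}^n\sum_{k\ge1}\frac{p_k}{k}\{kx_i\}\big(1-\{kx_i\}\big)\qquad(x\in[0,M]^n),$$
and $F_\gamma=+\infty$ elsewhere. This function is nonnegative and vanishes exactly on $Q$. The *effective model* is
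$$\min_{x,y}\ \Phi_\gamma(x,y):=F_\gamma(x)+G(y)+\frac\lambda2\|x-y\|^2,\tag{2}$$
and we write $V(y)=\min_x\Phi_\gamma(x,y)$.

For $\rho\in[0,M]$, set
$$Y_-(\rho)=\frac1a\sum_kp_k\Big(\lceil k\rho\rceil-\frac12\Big),\qquad Y_+(\rho)=\frac1a\sum_kp_k\Big(\lfloor k\rho\rfloor+\frac12\Big).$$
Let $I_\rho=[Y_-(\rho),Y_+(\rho)]$, with $I_0$ extended to $-\infty$ and $I_M$ extended to $+\infty$. The interval $I_\rho$ has positive length exactly when $\rho$ is rational. We then call it a *plateau*. Its *denominator* is that of $\rho$ in lowest terms. Let $\ell=L+\lambda$.

**Lemma 1.** The intervals $I_\rho$ partition $\mathbb R$. The function $m$ that equals $\rho$ on $I_\rho$ is continuous and non-decreasing. There is a constant $C_*=C_*(a,M)$ for which the following hold.

1. The unique minimizer of $\Phi_\gamma(\cdot,y)$ is $m(y)$, applied coordinatewise. Also $\nabla V(y)=\nabla G(y)+\lambda(y-m(y))$, and $V-\frac\ell2\|\cdot\|^2$ is concave.
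2. Every open interval of length $\Delta\le1/2$ meets a plateau with denominator at most $C_*\log(1/\Delta)$.
3. If $\rho<M$ has denominator $q$ and $0<\Delta\le1/2$, then
$$m(Y_+(\rho)+\Delta)-\rho\ge\frac1{C_*q\log(1/\Delta)}.$$

### 2.3 Convergence analysis

Define $r^{-1}=y^0$ and
$$r^t=\kappa r^{t-1}+(1-\kappa)u^t\in[0,M]^n,\qquad e^t=x^t-r^{t-1},\qquad \theta^t=y^t-(1-1/a)e^t.$$
With $z^{-1}=y^0$, we have $z^{t-1}=(1+a)x^t-ay^t$. Eliminating $z$ from Algorithm 1 gives $e^0=0$ and
$$u^t\in\operatorname{Proj}_Q\big(a\theta^t-(a-1)r^{t-1}\big),\qquad e^{t+1}=\kappa(e^t+y^{t+1}-y^t).\tag{3}$$
With $\widehat G=G+\frac\lambda2\|\cdot\|^2$, the gradient step becomes
$$y^{t+1}-y^t=\eta_t\big(\lambda r^{t-1}+\lambda e^t-\nabla\widehat G(y^t)-\xi^t\big).\tag{4}$$

The next two lemmas concern a single coordinate, with time written as a subscript. They hold for arbitrary inputs $\theta_t$. Put $B=6aM$.

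**Lemma 2.** If $\theta_s\ge v$ for $j\le s<k$, then
$$\sum_{s=j}^{k-1}(u_s-m(v))\ge-B,\qquad \sum_{s=j}^{k-1}\eta_s(r_{s-1}-m(v))\ge-B\eta_j.$$
If instead $\theta_s\le v$ for $j\le s<k$, these sums are at most $B$ and $B\eta_j$.

**Lemma 3.** Let $\rho$ be rational, and suppose that $\theta_t$ lies in the interior of $I_\rho$ for all large $t$. If $0<\rho<M$, suppose also that $\mu_t=\theta_t-Y_-(\rho)$ satisfies $\mu_{t+1}/\mu_t\to1$. Then there is $\varphi$ such that $u_t=\lfloor\varphi+t\rho\rfloor-\lfloor\varphi+(t-1)\rho\rfloor$ for all large $t$.

We measure descent over windows of many iterations. For a small absolute constant $\delta$ and a large absolute constant $C_0$, set $\tau=\delta/\ell$ and
$$U(y)=\max_v\Big\{V(v)-\frac{\|v-y\|^2}{2\tau}\Big\},\qquad \Lambda_t=U(y^t)-G^{\inf}+\frac{C_0}{\tau}\|e^t\|^2.$$
Let $\tau_{jk}=\sum_{s=j}^{k-1}\eta_s$. We call $[t,t']$ a *window* if
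$$\tau\le\tau_{tt'}\le2\tau,\qquad(1+a)\eta_t\le\delta\tau,\qquad A\eta_t\le1.$$
For a window, let $W_i=\max_{t\le j\le k\le t'}|\sum_{s=j}^{k-1}\eta_s\xi_i^s|$, and define $X,Z\ge0$ by
$$X^2=\max_{t\le s\le t'}\|y^s-y^t\|^2+\|e^t\|^2+\tau^2\|\nabla U(y^t)\|^2,\qquad Z^2=\|W\|^2+n\lambda^2B^2\eta_t^2.$$

**Lemma 4.** There are absolute constants $\delta\le1/2$, $C_0$ and $C$ such that, under Assumption 1, every window satisfies
$$\mathbb E_t\Lambda_{t'}\le(1+CA\eta_t)\Lambda_t-\frac{\mathbb E_t(X^2+Z^2)}{C\tau}+C\eta_t\sigma^2+\frac{Cn\lambda^2B^2\eta_t^2}{\tau}.\tag{5}$$

The lemmas are proved in Appendix A. We now state the main result.

**Theorem 5 (Mode locking).** Let Assumptions 1 and 2 hold, let $\gamma\lambda>1$, and take $\eta_t=\eta_0(t+1)^{-\alpha}$ with $\eta_0>0$ and $1/2<\alpha\le1$. Almost surely there are a finite time $T$, a rational vector $x^*\in[0,M]^n$ and phases $\varphi_i$ such that, for all $t\ge T$ and all $i$,
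$$m(y^t)=x^*,\qquad u_i^t=\lfloor\varphi_i+tx_i^*\rfloor-\lfloor\varphi_i+(t-1)x_i^*\rfloor.$$
Thus $(u^t)_{t\ge T}$ is periodic with average $x^*$, and the least period of coordinate $i$ is the denominator of $x_i^*$. Moreover, $(y^t)$ is bounded and
$$0\in\partial F_\gamma(x^*)+\lambda(x^*-y^t)\quad(t\ge T),\qquad \nabla G(y^t)+\lambda(y^t-x^*)\to0.$$

The mechanism is the steepness in Lemma 1(3). A coordinate that leaves a plateau with denominator $q$ accelerates and travels a distance of order at least $q^{-3}$. For small $q$, Lemma 4 rules this out at late times. For large $q$, the coordinate must meet a plateau with a smaller denominator, which cannot continue indefinitely. Noise prevents it from hovering between plateaus or at their endpoints.

**Theorem 6 (Convergence rate).** Let Assumption 1 hold and let $\gamma\lambda>1$. Put $\Phi_0=\Phi(u^0,y^0)-G^{\inf}$, and let $0<\epsilon\le\sqrt{\ell\Phi_0}$. For a sufficiently large absolute constant $C_1$, set
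$$J=\Big\lceil\frac{C_1\ell\Phi_0}{\epsilon^2}\Big\rceil,\qquad N=\Big\lceil C_1\Big(a+\frac{\lambda aM\sqrt n}{\epsilon}+\frac{\sigma^2+A\Phi_0}{\epsilon^2}\Big)\Big\rceil,\qquad \eta_t\equiv\frac\tau N.$$
Choose $t$ uniformly from $\{0,N,\dots,(J-1)N\}$, and let $\bar u=N^{-1}\sum_{s=t}^{t+N-1}u^s$. Then there is a random pair $(\hat x,\hat y)$ with $0\in\partial F_\gamma(\hat x)+\lambda(\hat x-\hat y)$ and
$$\mathbb E\Big[\|\nabla G(\hat y)+\lambda(\hat y-\hat x)\|^2+\ell^2\|y^t-\hat y\|^2+\lambda^2\|\bar u-\hat x\|^2\Big]\le\epsilon^2.$$
The number of stochastic gradients is
$$JN=\mathcal O\Big(\frac{\ell\Phi_0(\sigma^2+A\Phi_0)}{\epsilon^4}+\frac{\ell\Phi_0\lambda aM\sqrt n}{\epsilon^3}+\frac{\ell\Phi_0a}{\epsilon^2}\Big).$$

The first term matches the bound of Khaled and Richtárik (2023) for SGD on an $\ell$-smooth function. For smooth problems, the order $\epsilon^{-4}$ is optimal (Arjevani et al., 2023). Both theorems are proved in Appendix B.

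## 3 Examples

### 3.1 Every rational average occurs

For binary weights and $\gamma\lambda=4$, three of the plateaus are $I_0=(-\infty,1/8]$, $I_{1/2}=[11/24,13/24]$ and $I_1=[7/8,\infty)$. A weight that locks in $I_{1/2}$ flips at every iteration.

In general, take any rational $x^\circ\in[0,M]^n$ and any $y^\circ$ in the interior of $\prod_iI_{x_i^\circ}$. Let $G(y)=\frac\mu2\|y-y^\circ\|^2$. Each stationary point of $V$ satisfies
$$y-y^\circ=\frac{\lambda}{\mu+\lambda}\big(m(y)-y^\circ\big).$$
For large $\mu$, this forces $m(y)=x^\circ$, so Theorem 5 gives $x^*=x^\circ$ almost surely. Consequently,
$$\liminf_t\|\nabla G(y^t)+\lambda(y^t-u^t)\|\ge\lambda\operatorname{dist}(x^\circ,Q).$$
The norm on the left is the gradient residual used by Bian et al. Thus convergence to stationary points of (1) can fail for every $\gamma\lambda>1$, even for a strongly convex quadratic loss.

### 3.2 The effect of the step size

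As $\gamma\lambda\downarrow1$, we have $p_1\to1$, and $V$ tends to $G+\frac\lambda2\operatorname{dist}^2(\cdot,Q)$. As $\gamma\to\infty$, the bound $F_\gamma\le n/(8\gamma)$ on $[0,M]^n$ shows that (2) tends to the box relaxation. Decreasing $\gamma$ therefore deforms the relaxation into the original model.

Let $y^*$ be a limit point in Theorem 5. Since $|Y_\pm(\rho)-\rho|\le1/(2a)$,
$$\lambda\langle x^*-y^*,x-x^*\rangle\ge-\frac{\|x-x^*\|_1}{2\gamma}\qquad(x\in[0,M]^n).$$
If $G$ is convex, the gradient inequality for $G(y)+\frac\lambda2\|x-y\|^2$ then gives
$$G(y^*)+\frac\lambda2\|x^*-y^*\|^2\le\min\Phi+\frac{nM}{2\gamma}.$$

## 4 Conclusion

Above the Douglas–Rachford threshold, STAM on a fixed uniform grid approaches stationary points of the effective model (2). With decaying learning rates and non-degenerate noise, it almost surely ends in a finite cycle of quantized networks.

The stationarity guarantees concern the average of this cycle, not the loss of each member. We do not bound the locking time. The parameters $\gamma,\lambda$ are fixed, and the variant that refits the grid scale at every projection is not covered.

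## Appendix A. Proofs of Lemmas 1–4

The reflection $v\mapsto M-v$ preserves (3), and $m(M-v)=M-m(v)$. Each one-sided statement below therefore has a mirror image, which we use without separate proof.

**Proof of Lemma 1.** The function $\{kx\}(1-\{kx\})/(2k)+kx^2/2$ is convex and piecewise linear, with right derivative $\lfloor kx\rfloor+1/2$. Multiply by $p_k/a$, sum over $k$, and restrict to $[0,M]$. The resulting function $\psi$ satisfies
$$F_\gamma(x)+\tfrac\lambda2\|x\|^2=\lambda\sum_i\psi(x_i),\qquad\partial\psi(\rho)=I_\rho.$$
It is strictly convex, because $Y_+(\rho)<Y_-(\rho')$ for $\rho<\rho'$. Its conjugate $\psi^*$ is therefore continuously differentiable on $\mathbb R$, with derivative $m$. The identity $V(y)=\widehat G(y)-\lambda\sum_i\psi^*(y_i)$ proves (1).

The length of a bounded plateau $I_\rho$ is $a^{-1}\sum_{k:\,k\rho\in\mathbb Z}p_k$. These lengths sum to $a^{-1}\sum_kp_k(kM-1)=Y_-(M)-Y_+(0)$. Hence the complement of the plateaus with denominator at most $q$ has measure at most $(M/a)\sum_{k>q}kp_k$. This decays exponentially in $q$, which proves (2).

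For (3), apply (2) to $(Y_+(\rho),Y_+(\rho)+\Delta)$. Distinct fractions with denominators $q,q'$ differ by at least $1/(qq')$. ∎

**Proof of Lemma 2.** Put $w_t=a\theta_t-(a-1)r_{t-1}$. For any tie-breaking rule,
$$u_t<M\ \Rightarrow\ w_t-u_t\le\tfrac12,\qquad u_t>0\ \Rightarrow\ w_t-u_t\ge-\tfrac12.\tag{6}$$
Fix $\rho\in[0,M]$ and a phase $\varphi$. Let $S_t=u_0+\dots+u_t$, with $S_{-1}=0$. For $t\in\mathbb Z$, define
$$\tilde S_t=\lfloor\varphi+t\rho\rfloor,\qquad\tilde u_t=\tilde S_t-\tilde S_{t-1},\qquad\tilde r_t=(1-\kappa)\sum_{j\ge0}\kappa^j\tilde u_{t-j}.$$
Both $\tilde u_t$ and $\tilde r_t$ lie in $[0,M]$. Comparing coefficients gives
$$\Sigma_t:=\tilde u_t+(a-1)\tilde r_{t-1}=\sum_kp_k(\tilde S_t-\tilde S_{t-k}).$$
Each difference lies between $\lfloor k\rho\rfloor$ and $\lceil k\rho\rceil$. Thus
$$aY_+(\rho)-\tfrac12\le\Sigma_t\le aY_-(\rho)+\tfrac12,\tag{7}$$
with equality on the right if $\varphi+t\rho\in\mathbb Z$.

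Set
$$\chi_t=\tilde S_t-S_t,\qquad\Gamma_t=(a-1)(r_t-\tilde r_t)+c\chi_t,\qquad\Omega_t=\Gamma_{t-1}+(1-c)\chi_{t-1}.$$
Using $u_t-\tilde u_t=\chi_{t-1}-\chi_t$ and $(a-1)(1-\kappa)=c=2\kappa-1$, we obtain
$$\Gamma_t=\kappa\Gamma_{t-1}+c(1-\kappa)\chi_{t-1}=\kappa\Omega_t-(1-\kappa)\chi_{t-1},\tag{8}$$
$$w_t-u_t=a\theta_t-\Sigma_t+\chi_t-\Omega_t.\tag{9}$$
These identities imply
$$\begin{aligned}
\theta_t>Y_-(\rho),\quad\chi_{t-1},\Gamma_{t-1}\le0&\quad\Rightarrow\quad\chi_t,\Gamma_t\le0,\\
\theta_t<Y_+(\rho),\quad\chi_{t-1},\Gamma_{t-1}\ge0&\quad\Rightarrow\quad\chi_t,\Gamma_t\ge0.
\end{aligned}\tag{10}$$
Indeed, (8) gives the sign of $\Gamma_t$. In the first case, $\chi_t\ge1$ would give $u_t\le M-1$ and $w_t-u_t>1/2$. In the second, $\chi_t\le-1$ would give $u_t\ge1$ and $w_t-u_t<-1/2$. Both contradict (6).

Now suppose $\theta_s\ge v$ for $j\le s<k$. The claim is trivial if $m(v)=0$. Otherwise take $0<\rho<m(v)$, so that $\theta_s>Y_-(\rho)$. Choose $\varphi$ with $\chi_{j-1}=-\lceil(a+1)M\rceil$. Then $\Gamma_{j-1}\le0$, and (10) yields $\chi_{k-1}\le0$. Hence $\sum_{s=j}^{k-1}(\rho-u_s)\le(a+1)M+2$. Since
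$$u_s-r_{s-1}=(a+1)(r_s-r_{s-1}),\tag{11}$$
we also have $\sum_{s=j}^{k-1}(\rho-r_{s-1})\le2(a+1)M+2\le B$. Let $\rho\uparrow m(v)$. The same bound holds for every initial part of the sum, so summation by parts gives the weighted inequality. ∎

**Proof of Lemma 3.** Let $q$ be the denominator of $\rho$. By Lemma 2, the sequence $D_t=t\rho-S_t\in q^{-1}\mathbb Z$ is bounded. If $\rho\in\{0,M\}$, it is monotone and hence eventually constant, which proves the claim.

Assume $0<\rho<M$. Let $D^-$ and $D^+$ be the lower and upper limits of $D_t$. Both are attained infinitely often, and eventually $D^-\le D_t\le D^+$. If $D^+-D^-<1$, then $S_t=\lfloor t\rho-D^-\rfloor$ for large $t$, as required. Suppose instead that $D^+-D^-\ge1$. All times below are large.

Take $\varphi=1-D^+$ in the preceding proof. Then $\chi_t\le1$, with equality exactly when $D_t=D^+$. We claim that $\Gamma_t>0$.

- If $\chi_t\le0$, this follows from (10), because $\chi$ later returns to $1$.
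- If $\chi_t=1$ and $\chi_{t-1}\le0$, then $u_t<M$. Equations (6), (7) and (9) give $\Omega_t>0$, and (8) gives $\Gamma_t>0$.
- Along a run of ones, (8) preserves positivity.

With the phase $\varphi'=-D^--1/q$, we have $\chi'_t\ge-1$, with equality exactly when $D_t=D^-$. The same argument with signs reversed gives $\Gamma'_t<0$. But
$$\Gamma_t=(a-1)r_t-cS_t+c(1-\kappa)\sum_{j\ge1}\kappa^{j-1}\lfloor\varphi+(t-j)\rho\rfloor$$
is non-decreasing in the phase. Hence $\varphi>\varphi'$, which forces $D^+-D^-=1$.

The values $D^-$ and $D^+$ now occur in a single residue class modulo $q$, and they are the only values taken in that class. So there are arbitrarily large $t$ with $D_t=D^-$ and $D_{t+q}=D^+$. At these times $u_t\ge\rho>0$ and $u_{t+q}\le\rho<M$. Equations (6) and (9), with equality in (7), give
$$\Omega_t\le a\mu_t,\qquad\Omega_{t+q}\ge a\mu_{t+q}.$$
Also $\chi_{t-1}\ge0$ and $\chi_t=\dots=\chi_{t+q-1}=0$. By (8), $\Omega_{t+q}=\kappa^{q-1}\Gamma_t\le\kappa^q\Omega_t$. Therefore $\mu_{t+q}\le\kappa^q\mu_t$, contradicting $\mu_{t+1}/\mu_t\to1$. ∎

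**Proof of Lemma 4.** Constants denoted by $C$ are absolute and independent of $\delta$, which is taken sufficiently small.

The function $-U$ is the Moreau envelope of the $\ell$-weakly convex function $-V$. Since $\tau\ell\le1/2$, the maximizer $v(y)$ defining $U(y)$ is unique, $\nabla U$ is $1/\tau$-Lipschitz, and
$$\nabla U(y)=\frac{v(y)-y}{\tau}=\nabla V(v(y)),\qquad U\ge V\ge G.\tag{12}$$

Put $h=\nabla\widehat G(y^t)$ and $\Delta=y^{t'}-y^t$. By (4),
$$y^{s+1}-y^s=\eta_s(\lambda r^{s-1}-h)+\varepsilon^s,\qquad\varepsilon^s=\eta_s\big(\lambda e^s-\xi^s+h-\nabla\widehat G(y^s)\big).\tag{13}$$
With maxima taken over the window, define
$$O_i=\max_{j\le k}\Big|\sum_{s=j}^{k-1}\varepsilon_i^s\Big|,\qquad\bar e_i=\max_s|e_i^s|,\qquad P_i=\max_s|y_i^s-y_i^t|,$$
and set $E_i=O_i+\bar e_i+\lambda B\eta_t$.

*Step 1: barriers.* Fix a coordinate $i$ and a level $v$, and put $d=\lambda m(v)-h_i$. For $t\le j\le k\le t'$,
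$$\begin{aligned}
v-y_i^j\ge2\tau d_++E_i&\quad\Rightarrow\quad y_i^k-y_i^j\le\tau_{jk}d+E_i,\\
y_i^j-v\ge2\tau d_-+E_i&\quad\Rightarrow\quad y_i^k-y_i^j\ge\tau_{jk}d-E_i,
\end{aligned}\tag{14}$$
where $d_\pm=\max(\pm d,0)$. For the first implication, suppose inductively that $\theta_i^s\le v$ for $j\le s<k$. Lemma 2 gives $y_i^k-y_i^j\le\tau_{jk}d+E_i-\bar e_i$. This implies $\theta_i^k\le v$ and continues the induction. The second implication is its mirror image.

It follows that
$$P_i\le|\Delta_i|+2E_i.\tag{15}$$
Indeed, suppose $y_i^s-y_i^t>2E_i$, and let $v$ be the midpoint of these two values. The first implication forces $d>0$. The second then gives $y_i^{t'}\ge y_i^s-E_i$. Downward excursions are symmetric.

*Step 2: errors.* The definition of $\varepsilon^s$ and (15) give
$$\|O\|\le\|W\|+2\delta(\|\bar e\|+\|P\|)\le Z+2\delta\|\Delta\|+6\delta\|E\|.$$
Summing (13) and using $r_i^s\in[0,M]$ shows that $|\lambda r_i^{s-1}-h_i|\le\lambda M+(|\Delta_i|+O_i)/\tau$. Unroll the recursion for $e$ in (3), and sum its $\varepsilon$-terms by parts. Since $\sum_{j\ge1}\kappa^j=a$ and $a\eta_t\le\delta\tau$,
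$$|e_i^k|\le\kappa^{k-t}|e_i^t|+2O_i+\delta|\Delta_i|+\lambda B\eta_t.$$
The window has at least $(1+a)/\delta$ steps, so $\kappa^{t'-t}\le e^{-1/\delta}\le\delta$. Combining these inequalities yields
$$\|E\|\le C(Z+\|e^t\|+\delta\|\Delta\|),\qquad\|O\|+\|e^{t'}\|\le C(Z+\delta\|e^t\|+\delta\|\Delta\|).\tag{16}$$

*Step 3: descent.* For $\omega\in[0,1]$, put
$$g=-\nabla U(y^t+\omega\Delta),\quad v=y^t+\omega\Delta-\tau g,\quad d=\lambda m(v)-h,\quad f_i=\tau|d_i-g_i|.$$
By (12), $g=\lambda m(v)-\nabla\widehat G(v)$. Hence $\|f\|\le\delta(\|\Delta\|+\tau\|g\|)$.

First take $\omega=0$. If $\tau g_i>E_i+f_i$, then $d_i>0$, and (14) gives $\Delta_i\ge\tau g_i-f_i-E_i$. Together with the symmetric case, this proves $\tau|g_i|\le|\Delta_i|+E_i+f_i$. Absorbing $f$ and using the Lipschitz continuity of $\nabla U$, we obtain, for every $\omega$,
$$\tau\|g\|\le C(\|\Delta\|+\|E\|),\qquad\|f\|\le C\delta(\|\Delta\|+\|E\|).\tag{17}$$

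Now take any $\omega$, and suppose $\Delta_i\ge0$. For $(j,k)=(t,t')$ and the level $v_i$, either the first premise in (14) fails or its conclusion holds. In both cases,
$$\omega\Delta_i\le\tau d_i+2\tau(d_i)_++E_i+f_i.$$
Thus $\tau g_i\ge\omega\Delta_i/3-E_i-2f_i$. Treating negative coordinates symmetrically gives
$$\tau\langle g,\Delta\rangle\ge\frac\omega3\|\Delta\|^2-(\|E\|+2\|f\|)\|\Delta\|.$$
Integrate over $\omega$ and use (16) and (17). For an absolute constant $C'$,
$$\tau\big(U(y^{t'})-U(y^t)\big)\le-\tfrac18\|\Delta\|^2+C'(Z^2+\|e^t\|^2).$$
Choose $C_0=C'+2$ and apply the bound on $e^{t'}$ in (16). Since (15)–(17) also give $X^2\le C(\|\Delta\|^2+\|e^t\|^2+Z^2)$, we get the pathwise estimate
$$\tau(\Lambda_{t'}-\Lambda_t)\le-(X^2+Z^2)/C+CZ^2.\tag{18}$$

*Step 4: expectation.* All second moments are finite by induction, since $G$ grows at most quadratically. Within the window, smoothness gives $G(y^s)-G^{\inf}\le2\Lambda_t+LX^2$. By Doob's inequality in each coordinate,
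$$\mathbb E_t\|W\|^2\le16\sum_s\eta_s^2\,\mathbb E_t\|\xi^s\|^2\le32\eta_t\tau\big(\sigma^2+4A\Lambda_t+2AL\,\mathbb E_tX^2\big).$$
The coefficient of $\mathbb E_tX^2$ is at most $64\delta$, so this term can be absorbed in (18). This proves (5). ∎

## Appendix B. Proofs of Theorems 5 and 6

**Proof of Theorem 5.**

*Step 0: estimates at late times.* Starting at a large deterministic time, divide the iterations into consecutive windows. Their initial learning rates are summable, because $\sum\eta_t^2<\infty$. Apply the almost-supermartingale theorem of Robbins and Siegmund (1971) to (5). Almost surely, $\Lambda$ is bounded at the window endpoints and $\sum X^2<\infty$.

Since $U(y)\ge G^{\inf}+\frac\lambda2\operatorname{dist}^2(y,[0,M]^n)$, the iterates are bounded. The function $m$ is bounded, monotone and continuous, so it is uniformly continuous. The same is then true of $\nabla V$. From $X\to0$ and (12),
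$$\nabla V(y^t)\to0,\qquad\sup_{k\ge t:\ \tau_{tk}\le1}\|y^k-y^t\|\to0.\tag{19}$$

We may now assume that $\sigma_0,\sigma_1$ are constants. To see this, replace the noise by independent random signs once $y^t$ first leaves a fixed ball. The modified process satisfies both assumptions with constant bounds. Almost every original trajectory agrees with its modification for some integer radius.

By (4) and (19), eventually $\|y^{t+1}-y^t\|\le\eta_t(K_0+\lambda\|e^t\|)$, where $K_0=\lambda M\sqrt n+1+\sigma_1$. Since $\kappa<1$ and $\eta_{t+1}/\eta_t\to1$, (3) gives $\limsup\|e^t\|/\eta_t\le aK_0$.

Fix a coordinate $i$ and write time as a subscript. Put $h_t=\partial_i\widehat G(y^t)$ and $\Xi_{sk}=-\sum_{j=s}^{k-1}\eta_j\xi_j$. There is a deterministic $K\ge1$ such that, almost surely for large $t$,
$$|e_t|,\ |y_{t+1}-y_t|,\ |h_{t+1}-h_t|\le K\eta_t.$$
After enlarging $K$, Lemma 2 and (4) give the following for all large $s$ and all $v$. If $\tau_{sk}\le1$ and $y_j\ge v+K\eta_s$ for $s\le j<k$, then
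$$y_k-y_s\ge\tau_{sk}\big(\lambda m(v)-h_s\big)+\Xi_{sk}-K(\eta_s+\tau_{sk}^2).\tag{20}$$

We need three facts about the noise. First, there are $\mathcal O(s)$ indices $k$ with $\tau_{sk}\le1$. Azuma's inequality and Borel–Cantelli show that, almost surely for large $s$ and all these $k$,
$$|\Xi_{sk}|\le\log(1/\eta_s)\sqrt{\eta_s\tau_{sk}}.\tag{21}$$

Second, put $c_0=\sigma_0^2/(4\sigma_1)$. The positive and negative parts of $\xi_t$ each have conditional mean at least $2c_0$. So each of the events $\xi_t\ge c_0$ and $\xi_t\le-c_0$ has conditional probability at least $c_0/\sigma_1$.

Third, consider a martingale started at $0$ whose increments are bounded by $\sigma_1$ and have conditional variance at least $\sigma_0^2/2$. Optional stopping for the martingale and its square shows that it reaches $A_2>0$ before $-A_1<0$, within $T'$ steps, with probability at least
$$\frac{A_1}{A_1+A_2+\sigma_1}-\frac{2(A_1+A_2+\sigma_1)^2}{\sigma_0^2T'}.\tag{22}$$

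We use the scales
$$H_t=\eta_t^{-1/100},\qquad b_t=\eta_tH_t,\qquad\bar b_t=\eta_tH_t^5.$$
Since $H_t^{30}=o(t)$, these scales and $\eta_t$ change by a factor $1+o(1)$ over $H_t^{30}$ iterations. Step counts are rounded to integers where necessary.

*Step 1: no hovering.* We claim that, almost surely for all large $t$,
$$\max_{t\le j\le t+H_t^{30}}y_j-\min_{t\le j\le t+H_t^{30}}y_j>10\bar b_t.\tag{23}$$

Write $\eta=\eta_t$ and $H=H_t$, and fix $k_0$ with $c_0k_0\ge3K+3$. Perform $H^{13}$ consecutive trials of length $2H^{16}$. Suppose that $\lambda m(y_s)\ge h_s$ at the start $s$ of a trial. Otherwise use the mirror image of what follows.

The trial succeeds if its first $k_0$ noise values are at most $-c_0$, and then $\Xi_{s+k_0,\cdot}$ reaches $12\eta H^5$ before $-\eta$ within $H^{16}$ steps. By (22), its conditional probability of success is at least $c'H^{-5}$ for some $c'>0$. All trials fail with probability at most $\exp(-c'H^8)$, which is summable in $t$. So for every large $t$, some trial succeeds.

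In a successful trial, apply (20) over the first $k_0$ steps with $v=y_s-(k_0+1)K\eta$. Uniform continuity of $m$ gives
$$y_{s+k_0}-y_s\ge(c_0k_0-K-o(1))\eta\ge(2K+2)\eta.$$
Next apply (20) from time $s+k_0$, with $v=y_s$. Here $\lambda m(v)-h_{s+k_0}\ge-Kk_0\eta$. Inductively, up to the time of success,
$$y_k\ge y_s+(K+1)\eta+\Xi_{s+k_0,k}\ge y_s+K\eta.$$
At that time $y_k-y_s\ge12\bar b_t$, which proves (23).

*Step 2: approaching an endpoint.* Let $\rho<M$ and $Y=Y_+(\rho)$. Suppose that $s$ is large and $y_s\le Y-2\bar b_s$. Let $k$ be the first later time with $y_k\ge Y-b_k$, or the first later time with $y_k\ge Y+b_k$. In either case we claim that
$$h_k\le\lambda\rho+H_k^{-4}.\tag{24}$$

Replace $s$ by the last time before $k$ with $y_s\le Y-2\bar b_s$. From $s$ to $k$, the path lies in an interval of length $3\bar b_s$. Thus $k-s\le H_s^{30}$ by (23). Let $j\le k$ be the first time after $s$ with $y_j\ge Y-b_j$. The mirror image of (20), with $v=Y$, and (21) give
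$$\bar b_s\le\tau_{sj}(\lambda\rho-h_s)+\log(1/\eta_s)\sqrt{\eta_s\tau_{sj}}+2K\eta_s.$$
The square-root term is at most $\bar b_s/2+\tau_{sj}\log^2(1/\eta_s)/(2H_s^5)$. Hence $h_s\le\lambda\rho+\log^2(1/\eta_s)/(2H_s^5)$. Since $|h_k-h_s|\le KH_s^{-70}$, (24) follows. The required size of $s$ does not depend on $\rho$.

*Step 3: acceleration.* Let $\rho<M$ have denominator $q$, and put $Y=Y_+(\rho)$. Call $t$ an *escape time* for $\rho$ if
$$q\le\log^2(1/\eta_t),\qquad Y+b_t\le y_t\le Y+\bar b_t,\qquad h_t\le\lambda\rho+2H_t^{-4}.$$
We claim that there is a constant $c_1>0$ such that, uniformly in $\rho$, every sufficiently late escape time satisfies
$$y_k\ge Y+c_1q^{-3}\quad\text{for some }k\ge t\text{ with }\tau_{tk}\le1.\tag{25}$$

Put $\Delta_j=2^jb_t$ and $\nu_j=c_2/(q\log(1/\Delta_j))$. By Lemma 1(3), we can choose $c_2\in(0,1]$ so that
$$\lambda\big(m(Y+\Delta_j/2)-\rho\big)\ge2\nu_j\qquad\text{whenever }\Delta_j\le1/4.$$
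Since $\Delta\log^2(1/\Delta)=\mathcal O(\Delta^{2/3})$, we can then choose $c_1\le1/4$, independently of $q$, so that $\Delta_j\le c_1q^{-3}$ implies $\Delta_j/\nu_j^2\le1/(100K)$. For these $j$,
$$\sum_{l\le j}\frac{\Delta_l}{\nu_l}\le\frac{3\Delta_j}{\nu_j},\qquad\nu_j\ge\frac{c_2}{\log^3(1/\eta_t)}.$$

Suppose inductively that $y_s\ge Y+\Delta_j$ at a time $s$ with $\tau_{ts}\le3\sum_{l<j}\Delta_l/\nu_l$. This holds for $j=0$ with $s=t$. Then
$$h_s-\lambda\rho\le2H_t^{-4}+K\tau_{ts}\le\nu_j.$$
For $\tau_{sk}\le3\Delta_j/\nu_j$, we have $K\tau_{sk}^2\le0.09\Delta_j$. Also $K\eta_s+|\Xi_{sk}|=o(\Delta_j)$ uniformly, by (21) and $\Delta_j\ge\eta_tH_t$. Apply (20) inductively in $k$, with $v=Y+\Delta_j/2$, to obtain
$$y_k\ge Y+\tfrac34\Delta_j+\tau_{sk}\nu_j.$$
Since $\eta_s\le\Delta_j/\nu_j$, some $k$ has $2\Delta_j/\nu_j\le\tau_{sk}\le3\Delta_j/\nu_j$. At this time $y_k\ge Y+\Delta_{j+1}$, completing the induction. At the last stage, $\tau_{tk}\le9\Delta_j/\nu_j\le1$. This proves (25).

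By (19) and (25), for each fixed $q_0$ there are only finitely many escape times with $q\le q_0$. The mirror statements hold at left endpoints.

*Step 4: confinement near one plateau.* By Lemma 1(2), we can fix $q_0$ so that, for $q>q_0$, every open interval of length $c_1q^{-3}/3$ meets a plateau with denominator less than $q$. Fix $t_0$ large enough for Steps 1–3 to apply, and later than all escape times with $q\le q_0$.

Call a plateau $I$ *entered* if its denominator is at most $\log^2(1/\eta_{t_0})$ and there are $s,s'\ge t_0$ with
$$y_s\le\sup I-2\bar b_s,\qquad y_{s'}\ge\inf I+2\bar b_{s'}.$$
An entered plateau exists. Indeed, apply Lemma 1(2) to an interval of length $2\bar b_{t_0}$ in the middle of the range in (23).

Choose an entered plateau $I_\rho$ with least denominator $q$. If $\rho<M$, put $Y=Y_+(\rho)$, and suppose that $y_k\ge Y+b_k$ for some $k>s$. By Step 2, the first such $k$ is an escape time. Hence $q>q_0$, and the path goes on to reach $Y+c_1q^{-3}$.

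The middle third of $[Y,Y+c_1q^{-3}]$ meets a plateau with denominator less than $q$. This plateau is entered, because $c_1q^{-3}/3\ge3\bar b_{t_0}$ for large $t_0$. That contradicts the choice of $q$. Applying the mirror argument as well, we obtain
$$\inf I_\rho-b_t<y_t<\sup I_\rho+b_t\qquad\text{for all large }t.\tag{26}$$

*Step 5: separation from the endpoints.* First fix a deterministic rational $\rho<M$, and put $Y=Y_+(\rho)$. Call $t$ *critical* if
$$|y_t-Y|\le b_t,\qquad h_t\le\lambda\rho+H_t^{-4}.$$
This event is determined by the history at time $t$. For large $t$, (22) shows that $\Xi_{t,\cdot}$ reaches $3b_t$ within $H_t^3$ steps with conditional probability at least $1/3$.

Suppose this happens at time $k$, after a late critical time $t$. The path moves by $o(1)$ in between, so (20) applies with a fixed interior point $v$ of $I_\rho$. It gives
$$y_k\ge Y-b_t+3b_t-\eta_t/H_t-2K\eta_t\ge Y+b_k.$$
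The increment bounds also give $y_k\le Y+\bar b_k$ and $h_k\le\lambda\rho+2H_k^{-4}$. Thus $k$ is an escape time for $\rho$.

Select successive critical times so that their trial intervals are disjoint. By the conditional Borel–Cantelli lemma, infinitely many critical times would almost surely produce infinitely many escape times for $\rho$. Step 3 excludes this. Since the rationals are countable, almost surely every rational has only finitely many critical times.

Return to the plateau in (26), and suppose its right endpoint $Y$ is finite. By (23) and (26), $y_s\le Y-2\bar b_s$ for arbitrarily large $s$. By Step 2, the first later time with $y_k\ge Y-b_k$ would be critical. So no such time exists once $s$ is large enough. Treating the left endpoint in the same way, we conclude that
$$\inf I_\rho+b_t<y_t<\sup I_\rho-b_t\qquad\text{for all large }t.$$

*Step 6: periodicity.* We have $b_t/\eta_t\to\infty$, $|\theta_t-y_t|\le K\eta_t$ and $|\theta_{t+1}-\theta_t|\le3K\eta_t$. The hypotheses of Lemma 3 therefore hold. Set $x_i^*=\rho$ and repeat the argument for each coordinate. This gives $m(y^t)=x^*$ and the formula for $u^t$. Lemma 1(1) and (19) give the two stationarity statements. ∎

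**Proof of Theorem 6.** Concavity of $V-\frac\ell2\|\cdot\|^2$ gives
$$V(v)\le V(y)+\langle\nabla V(y),v-y\rangle+\tfrac\ell2\|v-y\|^2.$$
It follows that $\|\nabla V\|^2\le2\ell(V-G^{\inf})$, and then that $U-G^{\inf}\le2(V-G^{\inf})$. Since $e^0=0$ and $F_\gamma(u^0)=0$, we have $\Lambda_0\le2\Phi_0$.

Write $\eta=\tau/N$. For large $C_1$, the intervals $[jN,(j+1)N]$ are windows and $JA\eta\le1$. Iterate (5), using $(1+CA\eta)^J\le e^C$. For a uniformly chosen window,
$$\frac{\mathbb E(X^2+Z^2)}{\tau^2}\le C\Big(\frac{\Phi_0}{\tau J}+\frac{\sigma^2}{N}+\frac{n\lambda^2B^2}{N^2}\Big).\tag{27}$$

Take $\hat y=v(y^t)$ and $\hat x=m(\hat y)$. Lemma 1(1) gives the required inclusion. By (12),
$$\|\nabla G(\hat y)+\lambda(\hat y-\hat x)\|\le X/\tau,\qquad\ell\|y^t-\hat y\|\le X/\tau.$$
Let $\bar r=N^{-1}\sum_{s=t}^{t+N-1}r^{s-1}$. Sum (13), and use (16) together with $\lambda\hat x=\nabla\widehat G(\hat y)-\nabla U(y^t)$. This gives
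$$\tau\lambda\|\bar r-\hat x\|\le\|\Delta\|+\|O\|+(1+\delta)\tau\|\nabla U(y^t)\|\le C(X+Z).$$
Finally, (11) gives $\tau\lambda\|\bar u-\bar r\|\le Z$. The expectation in the theorem is therefore bounded by an absolute multiple of the right side of (27). It is at most $\epsilon^2$ when $C_1$ is sufficiently large. ∎
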